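\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont,lmodern,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
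\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Infinitesimal gradient boosting without a time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dombry and Duchamps proved that gradient boosting with softmax trees converges, for a fixed sample and on bounded time intervals, to a deterministic path as the learning rate $\lambda$ vanishes. We show that the convergence is uniform over the whole time axis and the whole covariate space, with rate $\sqrt\lambda$, as soon as the training error attains its infimum over sums of trees. We identify the Gaussian limit of the rescaled error in the same topology, which proves their central limit conjecture in a stronger form. For least squares, we bound the error in empirical norm uniformly in time, with a constant that does not depend on the sample size, the design, the dimension, the depth or the number of proposals. For classification, the approximation always holds up to times of order $\log(1/\lambda)$, and an explicit sample shows that this order cannot be improved.
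\end{abstract}

\noindent\textbf{Keywords:} gradient boosting, softmax tree, uniform-in-time approximation, functional central limit theorem.

\noindent\textbf{MSC 2020 subject classifications:} primary 60F17; secondary 60G42, 62L20.

\tableofcontents

\section{Introduction and main results}

\subsection{Background}

Gradient boosting \cite{F01} builds a predictor by adding up regression trees, each fitted to the residuals left by its predecessors and multiplied by a learning rate $\lambda$. Since $\lambda$ is small in practice and the trees are numerous, it is natural to describe the algorithm by a differential equation. This was done by Dombry and Esstafa \cite{DE} for linear base learners, and by Dombry and Duchamps \cite{DD} for randomized trees with softmax splits. The main result of the latter paper, Theorem~1.9, says that for a fixed sample and a fixed $T<\infty$, the predictor after $[t/\lambda]$ steps converges in probability, uniformly in $t\leq T$ and in the covariate, to a deterministic path called infinitesimal gradient boosting. The rate $O_{\P}(\sqrt\lambda)$ is obtained there in an $L^2$ norm (Theorem~1.10), and a central limit theorem is left open (Conjecture~4.6).

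Subsequent work has studied the limit path itself. It has a population limit as the sample size $n$ grows \cite{DDb}, it can be read as a gradient flow \cite{DDD}, and its sampling fluctuations, of order $n^{-1/2}$, are Gaussian \cite{DDc}. These results are obtained after the limit $\lambda\to0$ has been taken. They describe the actual algorithm only as long as it stays near its limit. The Gr\"onwall argument of \cite{DD} loses a factor $e^{CT}$, whereas the stopping times of statistical interest grow with $n$.

Some neighboring results are known. Gaussian fluctuations on bounded intervals are classical for finite-dimensional stochastic approximation \cite{BMP}. Uniform-in-time weak approximations of stochastic gradient descent are proved in \cite{FGLLL,LW} under strong convexity assumptions. Ustimenko, Beliakov and Prokhorenkova \cite{UBP} compare the late iterates of boosting over a finite family of oblivious trees with kernel ridge regression. The preprint \cite{SS} computes the variance caused by a positive learning rate for randomized linear learners in high dimension. To our knowledge, neither a comparison of adaptive tree boosting with its limit path over all times nor a proof of the conjecture of \cite{DD} has appeared.

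The present paper provides both, and shows by an example that in classification a time restriction can be unavoidable. The main new estimate concerns least squares. The mean softmax tree need not be treated as a general Lipschitz function of the residuals: its lack of monotonicity is bounded by the rate at which the training error decreases. This rate is integrable in time, with an integral controlled by the variance of the responses. The resulting bound involves neither a horizon nor a spectral gap.

Our results have some limitations. The bound that is free of $n$ concerns the square loss and the empirical norm, while the constants in our sup norm bounds depend on the sample. Greedy splits are not covered.

The rest of this section sets up the model and states the theorems. Section~\ref{sec:trees} studies how a softmax tree depends on the residuals. Section~\ref{sec:mart} gives a maximal inequality for sums of adaptively chosen trees. Section~\ref{sec:long} describes the stable and unstable long time regimes. Section~\ref{sec:proofs} contains all the proofs.

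\subsection{Softmax trees and gradient boosting}

We use the model of \cite{DD}. The sample $(x_i,y_i)_{1\leq i\leq n}$, with $x_i\in[0,1]^p$, is deterministic. On $\R^n$ we write
\[
|z|=\max_i|z_i|,\qquad \ip{z}{z'}=\frac1n\sum_{i}z_iz_i',\qquad \norm{z}_n^2=\ip zz .
\]
For $f$ in the space $(\mathbb{B},\norm{\cdot}_\infty)$ of bounded Borel functions on $[0,1]^p$, we set $f(\bx)=(f(x_i))_{i}$ and $\norm f_n=\norm{f(\bx)}_n$. The \emph{trace} of $A\subset[0,1]^p$ is $I(A)=\{i:x_i\in A\}$, and $\bar r_I$ is the mean of a vector $r$ over $I$.

\paragraph{Softmax trees.}
A split $(j,u)\in\{1,\dots,p\}\times(0,1)$ divides a box $A$, whose $j$th side has endpoints $a<b$, into $A\cap\{x^j<a+u(b-a)\}$ and the remaining part. If $A$ and its two parts have traces $I,I_0,I_1$, the score of the split for $r\in\R^n$ is
\[
\Delta=\frac{|I_0|}{n}(\bar r_{I_0}-\bar r_I)^2+\frac{|I_1|}{n}(\bar r_{I_1}-\bar r_I)^2,
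\]
with $\Delta=0$ if $I_0$ or $I_1$ is empty. Fix $\beta\in[0,\infty)$ and integers $K,d\geq1$. The cube is split recursively down to depth $d$. At each internal node, $K$ independent uniform splits are proposed, and one of them is selected with probability proportional to $e^{\beta\Delta}$. The family $\xi$ of selected splits is the \emph{splitting scheme}, and the $2^d$ final boxes are its \emph{leaves}. We write $P_r$ for the law of $\xi$ and $E_r$ for the corresponding expectation. Under $P_0$, the splits are independent and uniform.

\paragraph{Gradient boosting.}
Given a loss $L$, let $\ell_i=L(y_i,\cdot)$ and $L_n(z)=\sum_i\ell_i(z_i)$. The residuals at $z\in\R^n$ are $r(z)=(-\ell_i'(z_i))_i$. For nonempty $I$, set
\[
g_I(z)=\sum_{i\in I}\ell_i'(z_i),\qquad H_I(z)=\sum_{i\in I}\ell_i''(z_i),\qquad \rho_I(z)=-\frac{g_I(z)}{H_I(z)},
\]
and let $\rho_\emptyset=0$. The gradient tree and its mean are
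\[
\wT(x;z,\xi)=\sum_{A\text{ leaf of }\xi}\rho_{I(A)}(z)\1_A(x),\qquad \cT(z)(x)=E_{r(z)}[\wT(x;z,\xi)].
\]
We denote by $\Sigma(z;x,x')$ the covariance of $\wT(x;z,\xi)$ and $\wT(x';z,\xi)$ under $P_{r(z)}$.

The algorithm and its limit both start from the constant function with least training error. They evolve according to
\begin{align}
\hat F^\lambda_{m+1}&=\hat F_m^\lambda+\lambda\wT_{m+1},& Z_m&=\hat F_m^\lambda(\bx),\label{eq:chain}\\
\tfrac{\rmd}{\rmd t}\hat F_t&=\cT(z(t)),& z(t)&=\hat F_t(\bx).\label{eq:ode}
\end{align}
Here $\wT_{m+1}=\wT(\cdot\,;Z_m,\xi_{m+1})$, and $\xi_{m+1}$ has law $P_{r(Z_m)}$ given $\cF_m=\sigma(\xi_1,\dots,\xi_m)$. Our object of study is the error
\[
\cE^\lambda_t=\hat F^\lambda_{[t/\lambda]}-\hat F_t,\qquad t\geq0 .
\]
The hypotheses of \cite{DD}, recalled next, are in force throughout.

\begin{assumption}\label{ass:A}
Each $\ell_i$ is nonnegative and $C^2$, with $\ell_i''$ positive and locally Lipschitz. The ratio $|\ell_i'|/\ell_i''$ is bounded on every sublevel set of $\ell_i$. The function $\sum_i\ell_i$ has a minimizer on $\R$.
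\end{assumption}

By \cite[Theorem~1.12]{DD}, Equation~\eqref{eq:ode} then has a unique solution on $[0,\infty)$. The three examples of \cite{DD} are the square loss $\frac12(y-z)^2$ and the two \emph{classification losses} $e^{-yz}$ and $\log(1+e^{-yz})$. For the last two, $y\in\{-1,1\}$ and both labels are assumed to occur.

\subsection{Main results}

Let $\cI$ be the family of nonempty sets that are the trace of a leaf with positive $P_0$-probability, and let $V=\mathrm{span}\{\1_I:I\in\cI\}\subset\R^n$. This space contains the constants. For an infinite horizon we need one more hypothesis.

\begin{assumption}\label{ass:B}
The function $L_n$ attains its infimum over $V$.
\end{assumption}

This holds for every sample if each $\ell_i$ tends to $+\infty$ at $\pm\infty$, hence always for least squares. For the classification losses, it holds when no $v\in V\setminus\{0\}$ satisfies $y_iv_i\geq0$ for all $i$. The trees are not required to interpolate the data.

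Our first result adds a rate to \cite[Theorem~1.9]{DD} and removes its horizon. When $T=\infty$, the interval $[0,T]$ is read as $[0,\infty)$. All suprema below are measurable, by right-continuity in $t$ and $x$.

\begin{theorem}\label{thm:rate}
Let $T\in(0,\infty]$. If $T=\infty$, suppose that Assumption~\ref{ass:B} holds. There are $C,\lambda_0>0$ such that
\[
\E\Big[\sup_{t\in[0,T]}\ \sup_{x\in[0,1]^p}\big|\hat F^\lambda_{[t/\lambda]}(x)-\hat F_t(x)\big|\Big]\leq C\sqrt\lambda,\qquad 0<\lambda\leq\lambda_0 .
\]
\end{theorem}

The second result identifies the error. Convergence in distribution in a space $\ell^\infty(S)$ of bounded functions is understood as in \cite{VW}.

\begin{theorem}\label{thm:clt}
In the setting of Theorem~\ref{thm:rate}, suppose that each $\ell_i$ is $C^3$. Then $\cT:\R^n\to\mathbb{B}$ is $C^1$ and, as $\lambda\to0$,
\[
\lambda^{-1/2}\cE^\lambda\stackrel{d}{\longrightarrow}\sF\qquad\text{in }\ell^\infty([0,T]\times[0,1]^p).
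\]
The limit is the continuous centered Gaussian process solving
\begin{equation}\label{eq:limit}
\sF_t=\sG_t+\int_0^t\rmd_{z(s)}\cT\big(\sF_s(\bx)\big)\,\rmd s,
\end{equation}
where $\sG$ is the continuous centered Gaussian process with covariance
\begin{equation}\label{eq:cov}
\E[\sG_t(x)\sG_{t'}(x')]=\int_0^{t\wedge t'}\Sigma(z(s);x,x')\,\rmd s .
\end{equation}
If $\cT(z(0))\neq0$, then $\sF$ is not identically zero, so that the rate $\sqrt\lambda$ is exact.
\end{theorem}

Conjecture~4.6 of \cite{DD}, which allows for stronger assumptions on the loss, asserts this convergence locally in time and in the $L^2$ space of a certain probability measure on the cube. It follows from Theorem~\ref{thm:clt} with $T<\infty$ for every $C^3$ loss, and in particular for the three examples above and every sample.

For least squares, the dependence on the sample can be removed as well.

\begin{theorem}\label{thm:ls}
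Consider the square loss, and let $\sigma^2=\frac1n\sum_i(y_i-\bar y)^2$. For all $n,p,d,K$, all samples, all $\lambda\in(0,1]$ and all $\nu\geq1$,
\[
\P\Big(\sup_{t\geq0}\norm{\hat F^\lambda_{[t/\lambda]}-\hat F_t}_n>108\,e^{11\beta\sigma^2}\,\nu\sigma\sqrt\lambda\Big)\leq e^{-\nu^2}.
\]
If $d=1$ or $2\beta\sigma^2\leq1$, the factor $108\,e^{11\beta\sigma^2}$ can be replaced by $9$.
\end{theorem}

Thus, when $\beta$ and $\sigma$ stay bounded, the parameters $n,p,d,K$ and the time may grow arbitrarily fast as $\lambda\to0$. Any bound on $\norm{\hat F_t-f}_n$, for any target $f$ and at any possibly random time, passes to the algorithm at an additive cost $O_\P(\sqrt\lambda)$.

The last result determines the horizon of validity in classification. It shows in particular that Assumption~\ref{ass:B} cannot be dropped from Theorem~\ref{thm:rate}.

\begin{theorem}\label{thm:class}
Consider either classification loss.
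\begin{enumerate}[(i)]
\item For every sample and every $(\beta,K,d)$, there are $C,\lambda_0>0$ such that
\[
\E\Big[\sup_{t\leq T}\norm{\cE^\lambda_t}_\infty\Big]\leq Ce^{CT}\sqrt\lambda,\qquad T\geq0,\quad 0<\lambda\leq\lambda_0 .
\]
In particular, uniform convergence holds up to time $c\log(1/\lambda)$ for some $c>0$.
\item There is a sample with $n=p=32$ such that, for $d=1$, all $\beta,K$ and all deterministic horizons $T_\lambda$, as $\lambda\to0$,
\[
\sup_{t\leq T_\lambda}\norm{\cE^\lambda_t}_\infty\stackrel{\P}{\longrightarrow}0
\quad\Longleftrightarrow\quad
\sqrt\lambda\,\exp\Big(\frac{7\,T_\lambda}{2025}\Big)\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

\section{Properties of softmax trees}\label{sec:trees}

\subsection{Dependence on the residuals}

For $I\in\cI$, let $\pi_I(z)$ be the probability under $P_{r(z)}$ that some leaf has trace $I$. The following proposition collects elementary facts. The domination and the local Lipschitz property are already in \cite{DD}.

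\begin{proposition}\label{prop:basic}
Each $P_r$ is equivalent to $P_0$, and $P_r\leq K^{2^d-1}P_0$. The maps $\cT$, $\pi_I$ and $\Sigma(\cdot\,;x,x')$ are locally Lipschitz on $\R^n$, and $\pi_I>0$. If each $\ell_i$ is $C^3$, then $\cT$ is $C^1$.
\end{proposition}

The values of the limit path on the sample therefore solve $z'=b(z)$, where
\begin{equation}\label{eq:b}
b(z)=\cT(z)(\bx)=\sum_{I\in\cI}\pi_I(z)\rho_I(z)\1_I\in V.
\end{equation}

Let $\Pi=\Pi_\xi$ be the orthogonal projection of $\R^n$ that averages a vector over the trace of each leaf. The derivative of $P_r$ in a direction $h$ satisfies a bound in which $n,p,d,K$ do not appear.

\begin{lemma}\label{lem:score}
For bounded measurable $f$, the map $r\mapsto E_r[f(\xi)]$ is smooth and
\[
\big|\partial_hE_r[f(\xi)]\big|\leq2\beta\,E_r[f(\xi)^2]^{1/2}\,E_r\big[\norm{\Pi r}_n^2\norm{\Pi h}_n^2\big]^{1/2}.
\]
\end{lemma}

\subsection{An almost monotonicity property}

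Define
\[
B(r)=E_r[\Pi r],\qquad D(r)=\ip{r}{B(r)}=E_r\norm{\Pi r}_n^2 .
\]
For the square loss, the residuals of the limit path solve $r'=-B(r)$, and $D(r)$ is the rate of decrease of $\frac12\norm r_n^2$. The next estimate is the key to Theorem~\ref{thm:ls}.

\begin{proposition}\label{prop:mono}
Let $\sigma>0$, and suppose $\norm r_n\leq\sigma$ and $\norm{r+h}_n\leq\sigma$. If $16\beta\sigma\norm h_n\leq1$, then
\[
\ip{h}{B(r+h)-B(r)}\geq-5\beta D(r)\norm h_n^2 .
\]
If $d=1$ or $2\beta\sigma^2\leq1$, the left-hand side is nonnegative, without the condition on $\norm h_n$.
\end{proposition}

It matters that $D$ is evaluated at one endpoint only. We will place this endpoint on the deterministic path, along which $D$ is integrable. Section~\ref{sec:proofs-trees} proves the three statements above.

\section{Martingales of tree functions}\label{sec:mart}

Write $t_m=\lambda m$ and
\[
\eta_k=\wT_k-\cT(Z_{k-1}),\qquad M_m=\lambda\sum_{k=1}^m\eta_k,\qquad \delta_m=Z_m-z(t_m).
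\]
Subtracting \eqref{eq:ode} from \eqref{eq:chain} gives, as in \cite{DD}, with $m=[t/\lambda]$,
\begin{equation}\label{eq:dec}
\cE_t^\lambda=M_m+\int_0^t\big(\cT(Z_{[s/\lambda]})-\cT(z(s))\big)\,\rmd s-(t-t_m)\cT(Z_m).
\end{equation}
To bound $M$ in sup norm, we use that a random tree rarely separates nearby points. We say that $\xi$ \emph{cuts} a set if no single leaf contains that set.

\begin{lemma}\label{lem:cut}
If $Q\subset[0,1]^p$ is a box with sides at most $\epsilon$, then $P_0(\xi\text{ cuts }Q)\leq4^d\sqrt\epsilon$.
\end{lemma}

In particular, each $\cT(z)$ is a continuous function of $x$. Partition $[0,1]^p$ into dyadic cubes of side $2^{-j}$, whose sides are closed on the left and open on the right except at $1$. Let $x^{(j)}$ be the lowest corner of the cube that contains $x$.

\begin{proposition}\label{prop:max}
Let $\lambda\leq1\leq A$. Let $(\theta_k)$ be a predictable real sequence with $|\theta_k|\norm{\wT_k}_\infty\leq a_k$ a.s., where the $a_k\in[0,1]$ are deterministic and $\lambda\sum_ka_k\leq A$. Then $W_m=\lambda\sum_{k\leq m}\theta_k\eta_k$ satisfies, for all $j\geq0$,
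\begin{align}
\E\sup_{m,x}|W_m(x)|&\leq CA\sqrt\lambda,\label{eq:max1}\\
\E\sup_{m,x}|W_m(x)-W_m(x^{(j)})|&\leq CA\big(2^{-j/5}\sqrt\lambda+\lambda\log^2(2/\lambda)\big),\label{eq:max2}
\end{align}
where $C$ depends only on $p,d,K$.
\end{proposition}

The proof, in Section~\ref{sec:proofs-mart}, is an elementary instance of chaining with brackets. See \cite{O87} for this method and \cite{N00} for general martingale versions.

\section{Gradient boosting over long times}\label{sec:long}

\subsection{Confinement}

Consider the convex set $\Lambda=\{z\in V:L_n(z)\leq L_n(z(0))\}$. By Assumption~\ref{ass:A}, there is $\bar\rho\in(0,\infty)$ with $|\ell_i'(z_i)|\leq\bar\rho\,\ell_i''(z_i)$ on $\Lambda$. Hence $|\rho_I|\leq\bar\rho$ on $\Lambda$ for all $I$. By \eqref{eq:b},
\begin{equation}\label{eq:diss}
\frac{\rmd}{\rmd t}L_n(z(t))=-\sum_{I\in\cI}\frac{\pi_Ig_I^2}{H_I}(z(t)),
\end{equation}
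so $z(t)\in\Lambda$ for all $t$. The discrete counterpart is a quantitative form of \cite[Proposition~4.5]{DD}.

\begin{lemma}\label{lem:conf}
For each $T<\infty$ there is $\lambda_0>0$ such that, for $\lambda\leq\lambda_0$ and $t_m\leq T$, almost surely $Z_m\in\Lambda$ and
\begin{equation}\label{eq:descent}
L_n(Z_{m+1})\leq L_n(Z_m)-\frac\lambda2\sum_I\frac{g_I^2}{H_I}(Z_m),
\end{equation}
where the sum runs over the nonempty traces of the leaves of $\xi_{m+1}$. Under Assumption~\ref{ass:B}, or for a classification loss, $\lambda_0$ can be chosen independent of $T$.
\end{lemma}

\subsection{The stable regime}

Under Assumption~\ref{ass:B}, strict convexity implies that the minimizer $z^*$ of $L_n$ on $V$ is unique and that $\Lambda$ is compact. Moreover $g_I(z^*)=0$ for all $I\in\cI$. So almost every tree vanishes at $z^*$, and the noise dies out together with the drift.

\begin{proposition}\label{prop:exp}
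Under Assumption~\ref{ass:B}, there are $C,c,\lambda_0>0$ such that, for $\lambda\leq\lambda_0$ and all $t,m$,
\[
|z(t)-z^*|\leq Ce^{-ct},\qquad \E|Z_m-z^*|^2\leq Ce^{-ct_m},
\]
and $\Omega_\lambda=\{|Z_m-z^*|\leq Ce^{-ct_m}\text{ for all }m\}$ has probability at least $1-e^{-1/\lambda}$.
\end{proposition}

Applying this proposition to the two paths separately would make them $\sqrt\lambda$-close only after a time of order $\log(1/\lambda)$. The next one compares them at all times and at every point of the cube.

\begin{proposition}\label{prop:tail}
Under Assumption~\ref{ass:B}, there are $C,\gamma,\lambda_0>0$ such that, for $\lambda\leq\lambda_0$ and $0\leq T<\infty$,
\[
\E\sup_{t\geq T}\norm{\cE^\lambda_t-\cE^\lambda_T}_\infty\leq Ce^{-\gamma T}\sqrt\lambda+Ce^{-1/(2\lambda)} .
\]
\end{proposition}

\subsection{An unstable sample}\label{sec:example}

We now describe the sample of Theorem~\ref{thm:class}(ii). Both the observations and the covariates are indexed by the multiplicative group $G=\{-1,1\}^5$. Writing only the signs, let
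\[
S=\{({+}{+}{+}{+}{+}),\ ({+}{+}{+}{+}{-}),\ ({+}{+}{+}{-}{+}),\ ({+}{-}{+}{+}{+}),\ ({-}{-}{+}{+}{+})\}.
\]
For $i=(i_1,\dots,i_5)$ and $j$ in $G$, set
\[
y_i=i_1,\qquad x_i^j=\1_{\{ij\in S\}}.
\]
Take $d=1$. Any split on covariate $j$ produces the traces $jS$ and $G\setminus jS$. The labels are balanced, so $z(0)=0$. The characters of $G$, that is, the products of subsets of the coordinates, form an orthonormal basis of $\R^G$. One of them is $y$. Another is $\chi_0(i)=i_2$.

\begin{proposition}\label{prop:example}
Consider this sample with either classification loss and any $\beta,K$. Put $\alpha=7/2025$.
\begin{enumerate}[(i)]
\item We have $z(t)=\mu(t)y$ with $\mu(t)\geq t/15$. The first two derivatives of $b$ are bounded on $\{\mu y+h:\mu\geq0,\ |h|\leq1\}$.
\item Every character $\chi$ is an eigenvector of $J_t=\rmd_{z(t)}b$, with eigenvalue $\alpha_\chi+O(e^{-t/15})$, where $\max_\chi\alpha_\chi=\alpha_{\chi_0}=\alpha$.
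\item Under $P_{r(z(t))}$, the variance of $\ip{\wT(\bx;z(t),\xi)}{\chi_0}$ is at least $45^{-2}$.
\end{enumerate}
\end{proposition}

Along the limit path, all observations keep the same margin. This symmetric motion is linearly unstable, and the noise of the algorithm excites an unstable direction.

\section{Proofs}\label{sec:proofs}

The letters $C,c$ denote positive constants that may change from line to line. They do not depend on $\lambda$ or on the running time.

\subsection{Proofs related to Section~\ref{sec:trees}}\label{sec:proofs-trees}

We use the description of $P_r$ from \cite[Section~2.1]{DD}. Let $\omega$ collect the proposals at all internal nodes. For a map $\phi$ from the internal nodes to $\{1,\dots,K\}$, let $\xi^\phi$ be the scheme that uses proposal $\phi(v)$ at node $v$. For fixed $\phi$, it has law $P_0$. Given $\omega$, the map $\phi$ is selected with probability
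\begin{equation}\label{eq:q}
q_r(\phi\mid\omega)=\prod_v\frac{\exp(\beta\Delta_{v,\phi(v)})}{\sum_{k=1}^K\exp(\beta\Delta_{v,k})},
\end{equation}
where $\Delta_{v,k}$ is the score of proposal $k$ in the box of $\xi^\phi$ at node $v$.

Call \emph{type} of $\omega$ the list of the traces of all boxes of all the schemes $\xi^\phi$. There are finitely many types. The weight \eqref{eq:q} is smooth in $r$ and depends on $\omega$ only through its type.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
We have $E_r[f(\xi)]=\sum_\phi\E[q_r(\phi\mid\omega)f(\xi^\phi)]$. The sum has $K^{2^d-1}$ terms and $0<q_r\leq1$, which proves the first claim. Decomposing according to the type, to $\phi$ and to the leaf containing $x$, we write $\cT(z)$ as a finite sum of terms $q(r(z))\rho_I(z)f$, with $q$ smooth and with $f\in\mathbb{B}$ independent of $z$. The maps $r$ and $\rho_I$ are locally Lipschitz, and they are $C^1$ if the $\ell_i$ are $C^3$. This proves the claims on $\cT$. The same decomposition applies to $\pi_I$ and $\Sigma$.
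\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We use the standard Haar expansion of a regression tree; see for instance \cite{KT}. To a split with nonempty traces $I_0,I_1$, attach the unit vector $\psi$ proportional to $\1_{I_0}/|I_0|-\1_{I_1}/|I_1|$. If one trace is empty, set $\psi=0$. The score of the split is $\ip r\psi^2$. The nonzero vectors $\psi_v$ attached to the nodes of a scheme are orthonormal, and
\[
\Pi r=\ip{r}{\1}\1+\sum_v\ip{r}{\psi_v}\psi_v .
\]
Let $X_v=\ip r{\psi_v}\ip h{\psi_v}$ for the selected split at $v$. Let $\bar X_v$ be the softmax average of the same quantity over the $K$ proposals at $v$. By \eqref{eq:q}, $\partial_h\log q_r=2\beta\sum_v(X_v-\bar X_v)$, so
\begin{equation}\label{eq:score}
\partial_hE_r[f(\xi)]=2\beta\,E_r\Big[f(\xi)\sum_v(X_v-\bar X_v)\Big],
\end{equation}
where the expectation now also bears on $\omega$ and $\phi$. Order the nodes so that ancestors come first. Then $\bar X_v$ is the conditional mean of $X_v$ given $\omega$ and the earlier selections. The terms $X_v-\bar X_v$ are therefore martingale differences, and
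\[
E_r\Big[\Big(\sum_v(X_v-\bar X_v)\Big)^2\Big]\leq E_r\sum_vX_v^2\leq E_r\big[\norm{\Pi r}_n^2\norm{\Pi h}_n^2\big].
\]
The Cauchy--Schwarz inequality in \eqref{eq:score} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
For $s\in[0,1]$, let $r_s=r+sh$, $D_s=D(r_s)$ and $a_s=E_{r_s}\norm{\Pi h}_n^2$. Set $\bar a=\int_0^1a_s\,\rmd s$, and note that $\norm{r_s}_n\leq\sigma$. The product rule and Lemma~\ref{lem:score}, with $f=\ip{\Pi r_s}{\Pi h}$, give
\begin{equation}\label{eq:mono1}
\frac{\rmd}{\rmd s}\ip h{B(r_s)}\geq a_s-2\beta E_{r_s}\big[\norm{\Pi r_s}_n^2\norm{\Pi h}_n^2\big]\geq a_s-2\beta\norm h_n^2D_s .
\end{equation}
With $f=\norm{\Pi r_s}_n^2$, for which $E_{r_s}[f^2]\leq\sigma^2D_s$, they give
\[
\frac{\rmd}{\rmd s}D_s\leq2\sqrt{a_sD_s}+2\beta\sigma\norm h_nD_s\leq2\sqrt{a_sD_s}+\frac{D_s}8 .
\]
Apply Gr\"onwall's lemma to $\sqrt{D_s+\epsilon}$ and let $\epsilon\to0$. This yields $\sqrt{D_s}\leq e^{1/16}(\sqrt{D_0}+\sqrt{\bar a})$, whence $D_s\leq\frac52(D_0+\bar a)$. Integrating \eqref{eq:mono1}, we obtain
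\[
\ip h{B(r+h)-B(r)}\geq(1-5\beta\norm h_n^2)\,\bar a-5\beta D_0\norm h_n^2 .
\]
Since $5\beta\norm h_n^2\leq10\beta\sigma\norm h_n<1$, the first claim follows.

If $2\beta\sigma^2\leq1$, the middle expression in \eqref{eq:mono1} is nonnegative. If $d=1$, there is a single variable $X$, and $\ip{\Pi r_s}{\Pi h}$ differs from it by a constant. By \eqref{eq:score}, the derivative in \eqref{eq:mono1} then equals $a_s+2\beta E_{r_s}[(X-\bar X)^2]\geq0$.
\end{proof}

\subsection{Proofs related to Section~\ref{sec:mart}}\label{sec:proofs-mart}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Condition on the covariates used at all nodes. If $\xi$ cuts $Q$, then the threshold at some node $v$ lies in the closure of the corresponding side of $Q$. Given the splits at the ancestors of $v$, this threshold is uniform on an interval of some length $w_v$. The event thus has conditional probability at most $\min(1,\epsilon/w_v)\leq\sqrt{\epsilon/w_v}$. If $v$ has depth $l$, then $w_v$ is a product of at most $l$ independent uniform variables, so $\E[w_v^{-1/2}]\leq2^l$. Summing over the $2^l$ nodes of each depth $l<d$ gives the result.
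\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Let $X$ be a martingale started at $0$, with increments bounded by $\kappa$ and total predictable variance at most $v$. Freedman's inequality \cite{Fr75} states that $\P(\sup_m|X_m|>s)\leq2\exp(-s^2/(2v+2\kappa s))$. For $N$ such martingales, a union bound and an integration give
\begin{equation}\label{eq:freedman}
\E\max_{i\leq N}\sup_m|X^i_m|\leq C\big(\sqrt{v\log(2N)}+\kappa\log(2N)\big).
\end{equation}
By Lemma~\ref{lem:cut} and Proposition~\ref{prop:basic}, a given cube of side $2^{-l}$ is cut by $\xi_k$ with conditional probability at most $C2^{-l/2}$ given $\cF_{k-1}$.

Let $l\geq1$. The points $x^{(l)}$ and $x^{(l-1)}$ lie in the same cube of side $2^{-l+1}$. The $2^{lp}$ martingales $W(x^{(l)})-W(x^{(l-1)})$ therefore have increments at most $4\lambda$ and variance at most $CA\lambda2^{-l/2}$. By \eqref{eq:freedman},
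\begin{equation}\label{eq:link}
\E\sup_{m,x}|W_m(x^{(l)})-W_m(x^{(l-1)})|\leq C\big(2^{-l/4}\sqrt{A\lambda l}+\lambda l\big).
\end{equation}

Set $j_0=1+\lceil2\log_2(1/\lambda)\rceil$. For a dyadic cube $Q$ of side $2^{-j_0}$, let $\iota_k$ indicate that $\xi_k$ cuts $Q$. Then $\bar\iota_k=\E[\iota_k\mid\cF_{k-1}]\leq C\lambda$. The oscillation of $W_m$ on $Q$ is at most
\[
2\lambda\sum_{k\leq m}a_k(\iota_k+\bar\iota_k)\leq2\lambda\sum_{k\leq m}a_k(\iota_k-\bar\iota_k)+CA\lambda .
\]
The martingale on the right has increments at most $2\lambda$ and variance at most $CA\lambda^2$. By \eqref{eq:freedman}, the supremum of these oscillations over $m$ and $Q$ has mean at most $CA\lambda j_0$. This proves \eqref{eq:max2} for $j\geq j_0$. For $j<j_0$, add the bounds \eqref{eq:link} for $j<l\leq j_0$.

Finally, $x^{(0)}=0$, and Doob's inequality gives $\E\sup_m|W_m(0)|\leq2\sqrt{A\lambda}$. Together with \eqref{eq:max2} for $j=0$, this proves \eqref{eq:max1}.
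\end{proof}

\subsection{Proofs related to Section~\ref{sec:long}}

Both classification losses satisfy
\begin{equation}\label{eq:self}
|\ell_i'''|\leq\ell_i''\leq|\ell_i'|\leq\ell_i .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $\lambda\leq1/2$. Suppose that $Z_m\in\Lambda$ and that
\begin{equation}\label{eq:double}
\ell_i''(Z_{m,i}+s)\leq2\ell_i''(Z_{m,i})\qquad\text{for all $i$ and all }|s|\leq\lambda\bar\rho .
\end{equation}
By Taylor's formula, the loss on a leaf with trace $I$ changes by at most $(-\lambda+\lambda^2)g_I^2/H_I$. This gives \eqref{eq:descent}. The nonempty traces belong to $\cI$ almost surely, so $Z_{m+1}\in\Lambda$. Also $|Z_{m+1}-Z_m|\leq\lambda\bar\rho$.

By induction, it suffices to ensure \eqref{eq:double} at all points of
\[
\Lambda_T=\{z\in\Lambda:|z-z(0)|\leq\bar\rho T\}.
\]
For small $\lambda$, this follows from the uniform continuity of $\log\ell_i''$ on compact sets. Under Assumption~\ref{ass:B}, the set $\Lambda$ is itself compact. For a classification loss, $\log\ell_i''$ is $1$-Lipschitz by \eqref{eq:self}. In both cases $\lambda_0$ does not depend on $T$.
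\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Let $\Phi=L_n-L_n(z^*)$. On the compact convex set $\Lambda$, the second derivatives $\ell_i''(z_i)$ lie between positive constants, so $c|z-z^*|^2\leq\Phi(z)\leq C|z-z^*|^2$. For $z\in\Lambda$, write $z-z^*=\sum_{I\in\cI}a_I\1_I$ with $\sum_I|a_I|\leq C|z-z^*|$. By convexity,
\[
\Phi(z)\leq\sum_Ia_Ig_I(z)\leq C\sqrt{\Phi(z)}\,\max_{I\in\cI}|g_I(z)| .
\]
Hence $\max_{I\in\cI}g_I^2/H_I\geq2c_1\Phi$ on $\Lambda$, for some $c_1>0$. By compactness, there is also $\pi_*>0$ such that $\pi_I\geq\pi_*$ on $\Lambda$ for all $I\in\cI$. Equation~\eqref{eq:diss} now gives $\frac{\rmd}{\rmd t}\Phi(z(t))\leq-2c_1\pi_*\Phi(z(t))$, which proves the first bound.

Let $\iota_{m+1}$ indicate that the set $I\in\cI$ maximizing $(g_I^2/H_I)(Z_m)$ is the trace of a leaf of $\xi_{m+1}$, ties being broken by a fixed rule. Then $\E[\iota_{m+1}\mid\cF_m]\geq\pi_*$ and, by \eqref{eq:descent},
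\[
\Phi(Z_{m+1})\leq(1-c_1\lambda\iota_{m+1})\Phi(Z_m).
\]
Taking expectations proves the second bound. Since $\E[e^{-\iota_{m+1}}\mid\cF_m]\leq e^{-\pi_*/2}$, the sequence $\exp(\pi_*m/2-\sum_{k\leq m}\iota_k)$ is a nonnegative supermartingale. By its maximal inequality, with probability at least $1-e^{-1/\lambda}$ we have $\sum_{k\leq m}\iota_k\geq\pi_*m/2-1/\lambda$ for all $m$. On this event, $\Phi(Z_m)\leq e^{c_1}e^{-c_1\pi_*t_m/2}\Phi(Z_0)$ for all $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
In this proof, $c$ is the exponent of Proposition~\ref{prop:exp}. Since $g_I(z^*)=0$ for $I\in\cI$, we have
\begin{equation}\label{eq:small}
\norm{\wT_{m+1}}_\infty\leq C|Z_m-z^*|\ \text{ a.s.},\qquad\norm{\cT(z)}_\infty\leq C|z-z^*|\ \text{ on }\Lambda .
\end{equation}

\emph{Step 1: linearization.} Equip $V$ with the inner product $(h,h')_*=\sum_i\ell_i''(z_i^*)h_ih_i'$, and define
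\[
Jh=-\sum_{I\in\cI}\frac{\pi_I}{H_I}(z^*)\,(\1_I,h)_*\,\1_I .
\]
This operator is self-adjoint. It is negative definite on $V$, because the vectors $\1_I$ span $V$.

Let $z,z'\in\Lambda$ and $\epsilon=|z-z^*|+|z'-z^*|$. As the $\ell_i''$ are locally Lipschitz, $g_I(z)-g_I(z')=(\1_I,z-z')_*+O(\epsilon|z-z'|)$. Moreover $g_I(z')=O(\epsilon)$, and $\pi_I/H_I$ is Lipschitz on $\Lambda$. So \eqref{eq:b} gives
\[
|b(z)-b(z')-J(z-z')|\leq C\epsilon|z-z'| .
\]
By \eqref{eq:small} and the Lipschitz property of $b$, we also have $|z(t_{m+1})-z(t_m)-\lambda b(z(t_m))|\leq C\lambda^2e^{-ct_m}$. Therefore, on $\Omega_\lambda$,
\begin{equation}\label{eq:rec}
\delta_{m+1}=(\mathrm{Id}+\lambda J)\delta_m+\lambda\eta_{m+1}(\bx)+\lambda\zeta_m,\qquad|\zeta_m|\leq Ce^{-ct_m}(|\delta_m|+\lambda),
\end{equation}
and all these vectors belong to $V$.

\emph{Step 2: a weighted martingale.} Fix $\gamma\in(0,c)$ smaller than every eigenvalue of $-J$. Let $\tau$ be the first index at which the bound defining $\Omega_\lambda$ fails, and set
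\[
W_m=\lambda\sum_{k\leq m}e^{\gamma t_k}\1_{\{k\leq\tau\}}\eta_k,\qquad W^*=\sup_m\norm{W_m}_\infty .
\]
The weights are predictable. By \eqref{eq:small}, Proposition~\ref{prop:max} applies to $W/C$ with $a_k=e^{-(c-\gamma)t_k}$. Hence $\E W^*\leq C\sqrt\lambda$.

For small $\lambda$, the self-adjoint operator $O=e^{\gamma\lambda}(\mathrm{Id}+\lambda J)$ has its spectrum in $[0,1]$. On $\Omega_\lambda=\{\tau=\infty\}$, Equation~\eqref{eq:rec} gives
\[
e^{\gamma t_m}\delta_m=\sum_{k=1}^mO^{m-k}(W_k-W_{k-1})(\bx)+\lambda\sum_{k<m}e^{\gamma t_{k+1}}O^{m-1-k}\zeta_k .
\]
In an eigenbasis of $J$, the weights in the first sum are monotone in $k$ and lie in $[0,1]$. Summation by parts bounds this sum by $CW^*$. Thus
\[
e^{\gamma t_m}|\delta_m|\leq C(W^*+\lambda)+C\lambda\sum_{k<m}e^{-ct_k}\,e^{\gamma t_k}|\delta_k| .
\]
Since $\lambda\sum_ke^{-ct_k}\leq C$, the discrete Gr\"onwall lemma yields $|\delta_m|\leq Ce^{-\gamma t_m}(W^*+\lambda)$. By \eqref{eq:small}, a bound of the same form holds for $|Z_m-z(s)|$ when $s\in[t_m,t_{m+1}]$.

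\emph{Step 3: conclusion.} On $\Omega_\lambda$ we have $M_k-M_{k-1}=e^{-\gamma t_k}(W_k-W_{k-1})$. Summation by parts gives $\norm{M_{m'}-M_m}_\infty\leq2e^{-\gamma t_m}W^*$ for $m'\geq m$. Insert these bounds in \eqref{eq:dec} and use that $\cT$ is Lipschitz on $\Lambda$. We obtain
\[
\sup_{t\geq T}\norm{\cE_t^\lambda-\cE_T^\lambda}_\infty\leq Ce^{-\gamma T}(W^*+\lambda)\qquad\text{on }\Omega_\lambda .
\]
On the whole probability space, \eqref{eq:small} gives $\sup_t\norm{\cE_t^\lambda}_\infty\leq C+C\lambda\sum_m|Z_m-z^*|$. By Proposition~\ref{prop:exp} and Minkowski's inequality, this is bounded in $L^2(\P)$ uniformly in $\lambda$. By the Cauchy--Schwarz inequality, the complement of $\Omega_\lambda$ contributes at most $Ce^{-1/(2\lambda)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{Symmetry.} For $k\in G$, let $(U_kz)_i=y_kz_{ki}$. The loss depends only on $y_iz_i$, so $r(U_kz)=U_kr(z)$ and $\rho_I(U_kz)=y_k\rho_{kI}(z)$. The score of covariate $j$ at $U_kz$ equals that of $kj$ at $z$. Hence $b\circ U_k=U_k\circ b$.

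By uniqueness, $z(t)$ is fixed by every $U_k$, which means that $z(t)=\mu(t)y$ for some real $\mu(t)$. At such a point all scores are equal, so the selected covariate is uniform on $G$. Also, $J_t$ commutes with every $U_k$, hence with the translations of $G$. It is therefore diagonal in the basis of characters.

\emph{Proof of (i).} Let $\kappa=0$ for the exponential loss and $\kappa=1$ for the logistic loss. At $z=\mu y+h$, with $\epsilon=e^{-\mu}$ and $w_i=e^{-y_ih_i}$, we have
\[
r_i(z)=\frac{\epsilon y_iw_i}{1+\kappa\epsilon w_i},\qquad\ell_i''(z_i)=\frac{\epsilon w_i}{(1+\kappa\epsilon w_i)^2}.
\]
The common factor $\epsilon$ cancels in $\rho_I$. So $b(\mu y+h)=\tilde b(\epsilon,h)$ for a function $\tilde b$ that is smooth on $[0,1]\times\R^G$. This proves the bound on the derivatives.

At $h=0$ we have $\rho_I=(1+\kappa\epsilon)\bar y_I$. The sum of $y$ is $3$ over $S$ and $-3$ over its complement. Hence
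\[
\mu'=\ip{b(\mu y)}{y}=\frac{1+\kappa\epsilon}{32}\Big(\frac95+\frac9{27}\Big)=\frac{1+\kappa\epsilon}{15}\geq\frac1{15}.
\]

\emph{Proof of (ii).} By smoothness, $J_t=J_\infty+O(e^{-t/15})$ with $J_\infty=\partial_h\tilde b(0,0)$. When $\epsilon=0$, the selected covariate is uniform for every $h$, and $\rho_I=\sum_Iy_iw_i/\sum_Iw_i$. The derivative of this ratio at the origin is $h\mapsto-\bar h_I+\bar y_I\,\overline{(yh)}_I$. All covariates contribute equally to $\alpha_\chi=\ip\chi{J_\infty\chi}$, so
\[
\alpha_\chi=\frac1{32}\sum_{I\in\{S,\,G\setminus S\}}|I|\,\bar\chi_I\Big(-\bar\chi_I+\bar y_I\,\overline{(y\chi)}_I\Big).
\]
This is negative for $\chi=\1$ and zero for $\chi=y$. Otherwise $\chi$ and $y\chi$ both sum to zero over $G$. With $s_\chi=\sum_{i\in S}\chi(i)$, we then find
\[
\alpha_\chi=\frac{s_\chi}{32}\Big(-s_\chi\Big(\frac15+\frac1{27}\Big)+3s_{y\chi}\Big(\frac1{25}-\frac1{729}\Big)\Big)=\frac{s_\chi(22s_{y\chi}-45s_\chi)}{6075}.
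\]
Exactly one point of $S$ has a negative label, so $s_{y\chi}=s_\chi\pm2$. The numerator is thus at most $44|s_\chi|-23s_\chi^2$, which is at most $21$ because $s_\chi$ is an integer. For $\chi_0$ we have $s_{\chi_0}=1$ and $s_{y\chi_0}=3$, so $\alpha_{\chi_0}=21/6075=\alpha$.

\emph{Proof of (iii).} If covariate $j$ is selected at $\mu y$, then
\[
\ip{\wT(\bx;\mu y,\xi)}{\chi_0}=\frac{1+\kappa\epsilon}{32}\Big(\frac35+\frac3{27}\Big)j_1j_2=\frac{1+\kappa\epsilon}{45}\,j_1j_2,
\]
and $j_1j_2$ is a uniform sign.
\end{proof}

\subsection{Proofs of the main results}

\subsubsection{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:clt}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $T<\infty$. By Lemma~\ref{lem:conf}, for small $\lambda$ both paths stay up to time $T$ in the compact convex set $\Lambda_T$. Let $C_T$ be a Lipschitz constant of $\cT$ on this set. Gr\"onwall's lemma in \eqref{eq:dec} gives
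\[
\sup_{t\leq T}\norm{\cE_t^\lambda}_\infty\leq e^{C_TT}\Big(\max_{t_m\leq T}\norm{M_m}_\infty+\lambda\bar\rho\Big).
\]
Apply \eqref{eq:max1} with $a_k=\1_{\{t_k\leq T\}}$ and $\theta_k=a_k/\bar\rho$. We get
\begin{equation}\label{eq:finite}
\E\sup_{t\leq T}\norm{\cE_t^\lambda}_\infty\leq C(1+T)e^{C_TT}\sqrt\lambda,
\end{equation}
with $C$ independent of $T$. The case of an infinite horizon is Proposition~\ref{prop:tail} applied at time $0$, since $\cE^\lambda_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The differentiability of $\cT$ is part of Proposition~\ref{prop:basic}. Steps 1 and 2 treat $T<\infty$ and carry out the plan suggested in \cite[Section~4.3]{DD}.

\emph{Step 1: the martingale.} Let $\sG^\lambda_t=\lambda^{-1/2}M_{[t/\lambda]}$. For each $x$, the martingale $\sG^\lambda(x)$ has jumps at most $2\bar\rho\sqrt\lambda$ on $[0,T]$. The predictable covariation of $\sG^\lambda(x)$ and $\sG^\lambda(x')$ is
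\[
\lambda\sum_{k<[t/\lambda]}\Sigma(Z_k;x,x')\stackrel{\P}{\longrightarrow}\int_0^t\Sigma(z(s);x,x')\,\rmd s,
\]
by Theorem~\ref{thm:rate} and the continuity of $\Sigma$. Vector martingales with uniformly vanishing jumps, whose predictable covariations converge to a continuous deterministic limit, converge to the continuous Gaussian martingale with that covariation \cite[Theorem~7.1.4]{EK}. So $\sG^\lambda$, restricted to any finite set of points $x$, converges as a process in $t$ to a continuous Gaussian process with covariance \eqref{eq:cov}.

By \eqref{eq:max2},
\[
\limsup_{\lambda\to0}\ \E\sup_{t\leq T,\,x}|\sG^\lambda_t(x)-\sG^\lambda_t(x^{(j)})|\leq C2^{-j/5}.
\]
Given $\epsilon>0$, choose first $j$ large and then a fine subdivision of $[0,T]$. This gives a finite partition of $[0,T]\times[0,1]^p$ such that, for small $\lambda$, the oscillation of $\sG^\lambda$ is at most $\epsilon$ on all pieces with probability at least $1-\epsilon$. This property and the convergence of the marginals imply convergence in $\ell^\infty$ to a tight limit $\sG$ \cite[Theorems~1.5.4 and~1.5.6]{VW}.

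A tight Gaussian element of $\ell^\infty$ has paths that are uniformly continuous for its $L^2$ semimetric \cite[Example~1.5.10]{VW}. By Lemma~\ref{lem:cut},
\[
\E[(\sG_t(x)-\sG_{t'}(x'))^2]\leq C\big(|t-t'|+|x-x'|^{1/2}\big),
\]
so $\sG$ is continuous in $(t,x)$.

\emph{Step 2: the drift.} Put $\sF^\lambda=\lambda^{-1/2}\cE^\lambda$. The derivative of $\cT$ is uniformly continuous on $\Lambda_T$, and $\sup_{t\leq T}\norm{\sF^\lambda_t}_\infty=O_\P(1)$ by Theorem~\ref{thm:rate}. Hence \eqref{eq:dec} gives, uniformly in $(t,x)$,
\[
\sF^\lambda_t=\sG^\lambda_t+\int_0^t\rmd_{z(s)}\cT\big(\sF^\lambda_s(\bx)\big)\,\rmd s+o_\P(1).
\]
For a bounded Borel function $g$ on $[0,T]\times[0,1]^p$, consider the equation $f_t=g_t+\int_0^t\rmd_{z(s)}\cT(f_s(\bx))\,\rmd s$. By Picard iteration, it has a unique bounded Borel solution $f=\Theta g$, and $\Theta$ is a bounded linear operator. It preserves continuity, because $\cT$, and hence its derivative, takes values in the continuous functions. So $\sF^\lambda=\Theta\sG^\lambda+o_\P(1)$ converges in distribution to the continuous Gaussian process $\sF=\Theta\sG$, which solves \eqref{eq:limit}.

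\emph{Step 3: the infinite horizon.} The laws obtained for different finite horizons are consistent, so they define $\sF$ on $[0,\infty)$. Suppose that Assumption~\ref{ass:B} holds. For $T'<\infty$, Proposition~\ref{prop:tail} gives
\[
\limsup_{\lambda\to0}\ \E\sup_{t\geq T'}\norm{\sF^\lambda_t-\sF^\lambda_{T'}}_\infty\leq Ce^{-\gamma T'}.
\]
The portmanteau theorem on bounded intervals, followed by monotone convergence, gives the same bound for $\sF$. In particular, $\sF_t$ almost surely converges uniformly as $t\to\infty$, and $\sF$ is a tight element of $\ell^\infty([0,\infty)\times[0,1]^p)$.

Replacing $\sF^\lambda$ and $\sF$ by the same processes stopped at $T'$ changes the outer expectation of a bounded Lipschitz functional by at most $Ce^{-\gamma T'}+o(1)$. The stopped processes converge by Step~2. Letting $T'\to\infty$ proves the convergence on $[0,\infty)$.

\emph{Step 4: nondegeneracy.} Suppose that $\sF=0$ almost surely. Then $\sG=0$ by \eqref{eq:limit}, so $\Sigma(z(0);x,x)=0$ for all $x$. Almost surely, $\wT_1$ then agrees with $\cT(z(0))$ on a countable dense set containing the sample points. The continuous function $\cT(z(0))$ thus takes finitely many values on a dense set, and is constant. By the choice of $z(0)$,
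\[
\sum_i\ell_i''(z_i(0))\wT_1(x_i)=-\sum_i\ell_i'(z_i(0))=0,
\]
so this constant is zero.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ls}}

\begin{proof}
We may assume $\sigma>0$. Let $R_m=y-Z_m$, $r_t=y-z(t)$ and $U_{m+1}=\Pi_{\xi_{m+1}}R_m$. Then
\[
R_{m+1}=R_m-\lambda U_{m+1},\qquad\E[U_{m+1}\mid\cF_m]=B(R_m),\qquad\tfrac{\rmd}{\rmd t}r_t=-B(r_t).
\]
We have $\norm{R_{m+1}}_n^2=\norm{R_m}_n^2-\lambda(2-\lambda)\norm{U_{m+1}}_n^2$ and $\frac{\rmd}{\rmd t}\norm{r_t}_n^2=-2D(r_t)$. So both paths stay in the ball of radius $\sigma$, and
\begin{equation}\label{eq:energy}
\lambda\sum_{k\geq1}\norm{U_k}_n^2\leq\sigma^2,\qquad\int_0^\infty\norm{B(r_t)}_n^2\,\rmd t\leq\int_0^\infty D(r_t)\,\rmd t\leq\frac{\sigma^2}2 .
\end{equation}

Set $a=9e^{10\beta\sigma^2}\nu\sigma\sqrt\lambda$. The threshold in the theorem is $12e^{\beta\sigma^2}a$, and the error never exceeds $2\sigma$. If $\nu\sqrt\lambda>1/2$, then $2\sigma<a$. If $16\beta\sigma a>1$, then $2\sigma<32\beta\sigma^2a\leq12e^{\beta\sigma^2}a$. In both cases there is nothing to prove. We therefore assume
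\[
\nu\sqrt\lambda\leq1/2,\qquad16\beta\sigma a\leq1,
\]
and show that the error stays below $a$ with probability at least $1-e^{-\nu^2}$.

\emph{Step 1: an energy inequality.} For $t\in[t_m,t_{m+1}]$, let
\[
h_m(t)=R_m-r_t,\qquad f(t)=h_m(t)-(t-t_m)U_{m+1}.
\]
The function $f$ is continuous on $[0,\infty)$ and $f(t_m)=-\delta_m$. On $(t_m,t_{m+1})$, we have $f'=B(r_t)-U_{m+1}$, so
\begin{align}
\frac12\frac{\rmd}{\rmd t}\norm{f}_n^2={}&-\ip{h_m(t)}{B(R_m)-B(r_t)}+\ip{h_m(t)}{B(R_m)-U_{m+1}}\nonumber\\
&+(t-t_m)\ip{U_{m+1}}{U_{m+1}-B(r_t)}.\label{eq:three}
\end{align}
The last term is at most $\frac32(t-t_m)\norm{U_{m+1}}_n^2+\frac\lambda2\norm{B(r_t)}_n^2$. By \eqref{eq:energy}, the integral of this bound over all times is at most $\lambda\sigma^2$.

Let $w_m=\sup_{t\in[t_m,t_{m+1}]}\norm{h_m(t)}_n^2$. This variable is $\cF_m$-measurable, and
\[
w_m\leq(\norm{\delta_m}_n+\lambda\sigma)^2\leq2\norm{\delta_m}_n^2+2\lambda\sigma^2 .
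\]
Let $\tau=\inf\{m:w_m>a^2\}$, and define
\[
Y_{m+1}=-\1_{\{m<\tau\}}\int_{t_m}^{t_{m+1}}\ip{h_m(t)}{U_{m+1}}\,\rmd t,\qquad N_m=\sum_{k=1}^m\big(Y_k-\E[Y_k\mid\cF_{k-1}]\big).
\]
For $m<\tau$, Proposition~\ref{prop:mono} bounds the first term of \eqref{eq:three} by $5\beta D(r_t)w_m$. Put $D_k=\int_{t_k}^{t_{k+1}}D(r_t)\,\rmd t$. Integrating \eqref{eq:three}, we find for every finite $m\leq\tau$ that
\[
w_m\leq20\beta\sum_{k<m}D_kw_k+4N_m+6\lambda\sigma^2 .
\]
Since $\sum_kD_k\leq\sigma^2/2$, the discrete Gr\"onwall lemma gives, for these $m$,
\begin{equation}\label{eq:w}
w_m\leq e^{10\beta\sigma^2}\Big(4\sup_{k\geq0}N_k+6\lambda\sigma^2\Big).
\end{equation}

\emph{Step 2: the martingale.} We have $|Y_k|\leq\lambda a\norm{U_k}_n$. Let $\theta=\nu/(a\sigma\sqrt\lambda)$. Then $\theta|Y_k|\leq\nu\sqrt\lambda\leq1/2$, and $\theta^2\sum_kY_k^2\leq\nu^2$ by \eqref{eq:energy}. We use the inequality $e^{s-s^2}\leq1+s$ for $s\geq-1/2$, familiar from sequential prediction \cite{CMS}. It gives
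\[
\E\big[e^{\theta Y_k-\theta^2Y_k^2}\mid\cF_{k-1}\big]\leq1+\theta\E[Y_k\mid\cF_{k-1}]\leq e^{\theta\E[Y_k\mid\cF_{k-1}]}.
\]
So $\exp(\theta N_m-\theta^2\sum_{k\leq m}Y_k^2)$ is a nonnegative supermartingale. With probability at least $1-e^{-\nu^2}$ it never exceeds $e^{\nu^2}$, and then $\sup_mN_m\leq2\nu^2/\theta=2\nu a\sigma\sqrt\lambda$.

On this event, \eqref{eq:w} gives $w_m\leq(\frac89+\frac6{81})a^2<a^2$ for every finite $m\leq\tau$. This forces $\tau=\infty$, and hence $\sup_t\norm{\cE^\lambda_t}_n\leq a$.

If $d=1$ or $2\beta\sigma^2\leq1$, the first term of \eqref{eq:three} is nonpositive, with no condition on $a$. The factor $e^{10\beta\sigma^2}$ then disappears from \eqref{eq:w}, and the same argument applies with $a=9\nu\sigma\sqrt\lambda$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:class}}

\begin{proof}[Proof of (i)]
By \eqref{eq:self}, the map $r$ is bounded and Lipschitz on the convex set $\Lambda$. For $i\in I$ we have $\partial_i\rho_I=-(\ell_i''+\rho_I\ell_i''')/H_I$, so $\sum_i|\partial_i\rho_I|\leq1+\bar\rho$ on $\Lambda$. By Lemma~\ref{lem:score},
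\[
|\partial_hE_r[f(\xi)]|\leq2\beta\norm r_n\norm h_n\sup|f| .
\]
Together, these facts show that $\cT$ is Lipschitz on all of $\Lambda$. Hence \eqref{eq:finite} holds with $C_T$ independent of $T$. By Lemma~\ref{lem:conf}, $\lambda_0$ is independent of $T$ as well.
\end{proof}

Escape from an unstable state in logarithmic time is a classical effect of small noise \cite{K81}. We prove the version we need by comparison with the linearized dynamics, in the manner of \cite{GS}.

\begin{proof}[Proof of (ii)]
We use the sample of Section~\ref{sec:example}. Let $\lambda$ be small, and let $N$ be an integer such that
\[
\epsilon:=\sqrt\lambda\,e^{\alpha t_N}\leq1 .
\]
The constants below do not depend on $N$.

\emph{Step 1: comparison with a linear process.} We have
\[
\delta_{m+1}=(\mathrm{Id}+\lambda J_{t_m})\delta_m+\lambda\eta_{m+1}(\bx)+\lambda\zeta_m,\qquad\norm{\zeta_m}_n\leq C(\norm{\delta_m}_n^2+\lambda).
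\]
When $|\delta_m|\leq1$, this follows from Taylor's formula and Proposition~\ref{prop:example}(i). When $|\delta_m|>1$, it holds because $b$ is bounded on $\Lambda$ and $J_t$ is bounded.

Let $\Psi_{k,m}=\prod_{l=k}^{m-1}(\mathrm{Id}+\lambda J_{t_l})$. By Proposition~\ref{prop:example}(ii), this operator is diagonal in the basis of characters and has norm at most $Ce^{\alpha(t_m-t_k)}$. For $m\leq N$, its eigenvalue at $\chi_0$ is at least $ce^{\alpha(t_m-t_k)}$, because $\log(1+s)\geq s-s^2$ for small $s$ and $\lambda t_N$ is bounded. Define
\[
Y_m=\lambda\sum_{k=1}^m\Psi_{k,m}\eta_k(\bx),\qquad Q=\lambda\sum_{k<N}e^{\alpha(t_N-t_k)}\big(\norm{Y_k}_n^2+\lambda\big).
\]
The $\eta_k$ are bounded martingale differences. So $\E\norm{Y_m}_n^2\leq C\lambda e^{2\alpha t_m}$ and $\E Q\leq C\epsilon^2$.

We have $\delta_m-Y_m=\lambda\sum_{k<m}\Psi_{k+1,m}\zeta_k$. The quantities $v_m=e^{\alpha(t_N-t_m)}\norm{\delta_m-Y_m}_n$ therefore satisfy $v_0=0$ and, for $1\leq m\leq N$,
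\[
v_m\leq CQ+C\lambda\sum_{k<m}e^{-\alpha(t_N-t_k)}v_k^2\leq C_1Q+C_1\max_{k<m}v_k^2 .
\]
If $4C_1^2Q\leq1$, induction gives $v_m\leq2C_1Q$ for all $m\leq N$. By Markov's inequality, $\P(Q>\epsilon^{3/2})\leq C\sqrt\epsilon$. Hence, when $\epsilon$ is below a fixed constant,
\begin{equation}\label{eq:boot}
\P\Big(\norm{\delta_m-Y_m}_n\leq C\epsilon^{3/2}e^{-\alpha(t_N-t_m)}\text{ for all }m\leq N\Big)\geq1-C\sqrt\epsilon .
\end{equation}

\emph{Step 2: sufficiency.} Suppose that $\sqrt\lambda e^{\alpha T_\lambda}\to0$, and take $N=\lceil T_\lambda/\lambda\rceil$. Then $\epsilon\to0$ and $t_N=O(\log(1/\lambda))$. Since $\cT$ is Lipschitz on $\Lambda$, Equation~\eqref{eq:dec} gives
\[
\sup_{t\leq t_N}\norm{\cE_t^\lambda}_\infty\leq\max_{m\leq N}\norm{M_m}_\infty+C\lambda\sum_{m<N}\norm{\delta_m}_n+C\lambda(1+t_N).
\]
By \eqref{eq:max1}, the first term has mean at most $C(1+t_N)\sqrt\lambda$, which tends to $0$. The second tends to $0$ in probability, by \eqref{eq:boot} and the bound $\lambda\sum_{m<N}\E\norm{Y_m}_n\leq C\epsilon$. The third tends to $0$ as well.

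\emph{Step 3: necessity.} Suppose that $\sqrt\lambda e^{\alpha T_\lambda}\geq\epsilon_0>0$ along a sequence $\lambda\to0$. We are free to decrease $\epsilon_0$. Let $N$ be the largest integer with $\epsilon\leq\epsilon_0$. Then $t_N\leq T_\lambda$, $t_N\to\infty$ and $\epsilon\to\epsilon_0$.

By Proposition~\ref{prop:example}(iii), the continuity of $\Sigma$ and Theorem~\ref{thm:rate} on $[0,1]$, we have $\E[\ip{\eta_k(\bx)}{\chi_0}^2]\geq c$ for all $k\leq1/\lambda$ when $\lambda$ is small. The variable $X=\ip{Y_N}{\chi_0}$ is a sum of orthogonal terms, so
\[
\E[X^2]\geq c\lambda^2\sum_{k\leq1/\lambda}e^{2\alpha(t_N-t_k)}\geq c\epsilon^2 .
\]
Its martingale increments are bounded by $C\lambda e^{\alpha(t_N-t_k)}$, so the Azuma--Hoeffding inequality gives $\E[X^4]\leq C\epsilon^4$. By the Paley--Zygmund inequality, $\P(|X|\geq c_2\epsilon)\geq c_2$ for some $c_2>0$ that does not depend on $\epsilon_0$.

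Choose $\epsilon_0$ so small that \eqref{eq:boot} applies and that its constants satisfy $C\sqrt{\epsilon_0}\leq c_2/2$. Then
\[
\P\big(\norm{\delta_N}_n\geq c_2\epsilon/2\big)\geq c_2/2
\]
for all small $\lambda$ in the sequence. Since $\norm{\delta_N}_n\leq\sup_{t\leq T_\lambda}\norm{\cE^\lambda_t}_\infty$, convergence in probability fails.
\end{proof}

\end{document}
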